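# Minimax Limits of Divide and Conquer for the Scale of a Long-Memory Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer methods cut a time series of length $T$ into $K$ subsequences of length $m$, compute a posterior from each, and combine the results. Ou, Astfalck, Sen and Dunson give accuracy guarantees under short memory, and ask about long-range dependence and communication between nodes. We study both questions for a stationary Gaussian series with unknown scale and a known spectral shape bounded away from zero. A coordinator receives every subsequence posterior exactly and may then exchange $B$ further bits with the nodes, interactively, over point-to-point links. Over series whose autocovariances are $O(h^{-a})$ in mean square, $0\le a<1/2$, the minimax Wasserstein distance to the full posterior has order $(m+B+T^{2a})^{-1/2}$, provided the sum lies between $K\log m$ and a small multiple of $T$. Square-summable autocovariances suffice for the Wasserstein barycenter to have error $o(T^{-1/2})$ whenever $m\to\infty$. In contrast, we construct one series with autocovariances $O(h^{-1/2}\log h)$ for which no algorithm attains error $O(T^{-1/2})$ over an interval of scales, once $m$, $K$ and $T/B$ exceed a power of $\log T$.

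## 1 Introduction

Posterior sampling for a long time series is expensive, because each likelihood evaluation passes through all of the data. A natural remedy is to give consecutive pieces of the series to different nodes, sample in parallel, and combine the output. For independent data, the Wasserstein barycenter of suitably powered subset posteriors is accurate (Li et al., 2017; Srivastava et al., 2018).

Ou et al. (2021) carry this method to dependent data under the name DC-BATS. For regular, mixing models, their Theorem 1 bounds its Wasserstein distance to the full posterior by $o(m^{-1/2})$. The bound improves to $o(T^{-1/2})$ when the subsequence maximum likelihood estimators are unbiased and $m$ satisfies a growth condition. Only the second rate is negligible relative to the posterior spread. Their open problems include long-range dependence and algorithms in which nodes communicate.

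Without mixing, the barycenter might fail only because it is the wrong rule. One could then use the time order of the subsequences, exchange observations near their boundaries, or run several rounds of corrections. To see how far the theory can be extended, we need a lower bound that covers all of these repairs.

In this article, we prove such a bound for Gaussian series with unknown scale and a known spectral shape bounded away from zero. The model is favorable to divide and conquer: it has one parameter, the posterior contracts at rate $T^{-1/2}$, and the subsequence estimators are exactly unbiased. We allow any rule that uses the exact subsequence posteriors and $B$ further bits of interactive point-to-point communication. There are three conclusions.

1. If the autocovariances are $O(h^{-a})$ in mean square with $0\le a<1/2$, the worst-case effective sample size is $m+B+T^{2a}$, whenever this lies between $K\log m$ and a small multiple of $T$. For $a=0$, the whole network is then no more accurate, up to a constant, than one machine holding $m+B$ observations.
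2. For each fixed series and $m\to\infty$, DC-BATS keeps its $o(m^{-1/2})$ error without any mixing condition, and $o(T)$ extra bits restore the error $o(T^{-1/2})$. When $K\to\infty$, no prescribed $o(T)$ budget works for every series. If also $K\log m\le m$, no rule based on the subsequence posteriors improves $o(m^{-1/2})$ by a prescribed vanishing factor for every series.
3. Square summability of the autocovariances is enough for DC-BATS to have error $o(T^{-1/2})$ as $m\to\infty$. Decay of order $h^{-1/2}\log h$ is not enough for any algorithm, once $m$, $K$ and $T/B$ exceed a power of $\log T$.

Section 2 sets out the model, the algorithms and the related work. Section 3 states the results, Section 4 explains them through an example, and Section 5 discusses their scope. All proofs are in the appendices.

## 2 Divide and conquer with communication

### 2.1 A Gaussian time-series model

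Let $f$ be a known, even, integrable spectral density with autocovariances $\gamma_h=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{ih\omega}f(\omega)\,d\omega$. Write $\Sigma_n=(\gamma_{s-t})_{s,t\le n}$ and $\Sigma=\Sigma_T$. We observe
$$X=X_{1:T}\sim \mathrm N(0,\theta\Sigma),\qquad \theta>0 .$$
The prior is inverse gamma with fixed shape $\alpha_0>2$ and scale $\beta_0>0$. For $q\ge0$, let $G(q)$ be the law of $(q+2\beta_0)/\chi^2_{T+2\alpha_0}$. The full posterior is
$$\Pi_T=G(Q),\qquad Q=X^\top\Sigma^{-1}X .$$
Since $\mathbb E(\chi_n^2)^{-2}=\{(n-2)(n-4)\}^{-1}$, the Wasserstein-2 distance satisfies
$$\mathrm W_2\{G(q),G(q')\}\le |q-q'|/T. \tag{1}$$

### 2.2 Subsequence posteriors and their barycenter

Let $T=Km$ with $m\ge2$. Node $k$ holds $X_{[k]}=X_{(k-1)m+1:km}$. DC-BATS raises the marginal likelihood of this subsequence to the power $K$, which gives
$$\Pi_{[k]}=G(KQ_k),\qquad Q_k=X_{[k]}^\top\Sigma_m^{-1}X_{[k]} .$$
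The subsequence maximum likelihood estimator $Q_k/m$ is unbiased. The barycenter averages quantile functions, so it equals
$$\overline\Pi=G\Big(\sum_{k=1}^KQ_k\Big).$$

### 2.3 General protocols

A *protocol* involves the $K$ nodes and a coordinator. All of them know $f$, share unlimited randomness independent of the data, and have unlimited computing power.

1. Each node reports $\Pi_{[k]}$, or equivalently the real number $Q_k$, exactly and free of charge.
2. The coordinator repeatedly selects a node, sends it one bit, and receives one bit. Its choices, including when to stop, may depend on everything it has seen. A node's reply may depend on its data, the shared randomness, and the history of its own link.
3. The coordinator outputs a distribution $\widetilde\Pi$ with finite second moment.

The protocol has *budget* $B$ if the expected number of bits in step 2 is at most $B$ for every $\theta\in[1,2]$. There is no limit on the number of rounds. Messages between nodes pass through the coordinator, and a broadcast is charged once per recipient. Every rule for combining subsequence posteriors, including DC-BATS, has budget zero.

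### 2.4 Comparison with earlier work

Divide-and-conquer posteriors for time series are studied under short-memory conditions by Ou et al. (2021), and for finite-state hidden Markov models by Wang and Srivastava (2023). Dai et al. (2023) use communication to remove the aggregation error for independent data. Quiroz et al. (2026) find numerically that DC-BATS deteriorates with $K$ for a persistent volatility model.

The role of square summability is classical for particular statistics. It governs the asymptotics of sample autocovariances (Rosenblatt, 1961; Hannan, 1976), and pairwise likelihood loses the root-$T$ rate for ARFIMA series with memory parameter above $1/4$ (Davis and Yau, 2011). Our lower bounds apply to every protocol.

Communication lower bounds in statistics usually assume that the nodes hold independent samples (Zhang et al., 2013; Braverman et al., 2016; Barnes et al., 2020). For Gaussian time series under the different constraint of local privacy, Issartel et al. (2026) show that sequential interaction does not improve minimax rates.

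The closest technical predecessor is Hadar et al. (2019). They show that two parties exchanging $B$ bits cannot estimate a correlation with mean squared error of smaller order than $1/B$. Our Lemma 2 is a second-order form of their inequality, for which we give a short proof. Removing a correlation by conditioning on a common Gaussian component also follows their approach. Treating one node against the rest of the network is an idea of Phillips et al. (2012). Woodruff and Zhang (2012) prove related bounds for computing squared norms of worst-case inputs.

Our additions are a matrix criterion that bounds the information in any $K$-node protocol, stationary processes that meet the criterion despite decaying autocovariances, and matching algorithms. To our knowledge, the resulting minimax rate is new.

## 3 Theoretical limits

### 3.1 Notation

The true value $\theta_0$ lies in $[1,2]$. We write $\overline{\mathbb P}$ for probability when $\theta_0$ is uniform on this interval. Some averaging over $\theta_0$ is needed, since a rule that guesses $\theta_0$ correctly has error $O(T^{-1/2})$ without using the data.

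The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\preceq$ denote the operator norm, the Frobenius norm and the positive semidefinite order. Positive constants $c$ and $C$ may change between lines and depend at most on $a$ and the prior.

Let $\mathcal T$ be everything the coordinator sees, including the shared randomness, and define
$$J=\sup_{\theta\in[1,2]}\mathbb E_\theta\Big[\big\{\mathbb E_\theta(Q/\theta-T\mid\mathcal T)\big\}^2\Big].$$
The expression inside the supremum is $4\theta^2$ times the Fisher information in $\mathcal T$. It equals $2T$ if the coordinator sees all the data. For a class $\mathcal C$ of spectral densities, the minimax error is
$$\mathcal R(\mathcal C)=\sup_{f\in\mathcal C}\ \inf_{\text{budget }B}\ \sup_{\theta_0\in[1,2]}\mathbb E_{\theta_0}\mathrm W_2(\widetilde\Pi,\Pi_T).$$
The protocol is chosen after $f$, so the lower bounds do not rely on an unknown dependence structure.

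### 3.2 Main assumptions

Fix $0\le a<1/2$.

**Assumption A (Spectral floor).** $f\ge1$ and $\gamma_0\le2$.

**Assumption B (Decay in mean square).** $\sum_{h=1}^n\gamma_h^2\le\sum_{h=1}^nh^{-2a}$ for all $n\ge1$.

**Assumption C (Pointwise decay).** $|\gamma_h|\le h^{-a}$ for all $h\ge1$.

Let $\mathcal F$ be the class satisfying A, let $\mathcal F_a$ be the class satisfying A and B, and let $\mathcal F_a^*\subseteq\mathcal F_a$ be the class satisfying A and C. Assumption A gives $|\gamma_h|\le1$ for $h\ge1$, so $\mathcal F_0^*=\mathcal F_0=\mathcal F$.

Every series in $\mathcal F$ is stationary and ergodic. Its standardized prediction errors are independent $\mathrm N(0,\theta_0)$ variables, so each subsequence likelihood is exactly as regular as that of an independent normal sample. We drop the mixing and score-decay conditions of Ou et al. (2021). Their mixing condition forces $\sum_h|\gamma_h|<\infty$ here, because the $\alpha$-mixing coefficient at lag $h$ is at least $|\arcsin(\gamma_h/\gamma_0)|/(2\pi)$. Our proofs do not use their theorems.

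### 3.3 Main results

All the lower bounds rest on one lemma. It says that a protocol learns little if the diagonal blocks of $\Sigma$ can be completed to a low-rank matrix dominated by a multiple of $\Sigma-I$.

**Lemma 1 (Information in a protocol).** *Let $f\in\mathcal F$ and $M\ge2$, with $\Sigma_m\preceq MI$. Suppose that $0\preceq\Lambda\preceq M(\Sigma-I)$ and that all $K$ diagonal $m\times m$ blocks of $\Lambda$ equal $\Sigma_m$. Then every protocol with budget $B$ satisfies*
$$J\le4\operatorname{tr}\{(\Sigma^{-1}\Lambda)^2\}+CM^6(B+K\log m).$$

The trace is at most $M^2\operatorname{rank}\Lambda$. The term $K\log m$ accounts for the free subsequence posteriors. For the main theorem, put
$$n=m+B+T^{2a},\qquad n^*=m+B+K\log m+T^{2a}\log T .$$

**Theorem 1 (Minimax error).** *There is a constant $c_0>0$ for which the following hold.*

*(a) If $K\log m\le n\le c_0T$, then*
$$c\,n^{-1/2}\le\mathcal R(\mathcal F_a)\le C\,n^{-1/2}.$$
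*When also $B\le m+T^{2a}$, DC-BATS attains the upper bound.*

*(b) If $n^*\le c_0T$, then $\mathcal R(\mathcal F_a^*)\ge c\,(n^*)^{-1/2}$.*

The three terms in $n$ correspond to using one subsequence, sending about $B$ rounded observations, and using the sample variance. In the range of part (a), no protocol improves on the best of these by more than a constant factor in the worst case. Part (b) gives the same conclusion under pointwise decay, up to a logarithm in one term.

The hardest series in Theorem 1 depends on $T$. The remaining results fix one series and let the sample grow, as Ou et al. (2021) do. We first record what is achievable.

**Theorem 2 (Guarantees without mixing).** *Fix $f\in\mathcal F$ and let $m\to\infty$, with $K$ arbitrary. The following limits hold in mean square, uniformly in $\theta_0\in[1,2]$.*

*(a) $m^{1/2}\,\mathrm W_2(\overline\Pi,\Pi_T)\to0$.*

*(b) If $\sum_h\gamma_h^2<\infty$, then $T^{1/2}\,\mathrm W_2(\overline\Pi,\Pi_T)\to0$.*

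*(c) There are protocols with budget $o(T)$, using no feedback from the coordinator, for which $T^{1/2}\,\mathrm W_2(\widetilde\Pi,\Pi_T)\to0$.*

Neither the error in (a) nor the budget in (c) can be given a better rate valid for every $f$.

**Theorem 3 (Sharpness for a fixed series).** *Take any sequence of triples $(m,K,B)$ with $T\to\infty$ and $n^*=o(T)$, and any positive sequence $\eta_T\to0$. There are a fixed $f\in\mathcal F_a^*$ and a subsequence with the following property. For every sequence of protocols with these budgets, and for almost every $\theta_0\in[1,2]$,*
$$\mathbb P_{\theta_0}\big\{\mathrm W_2(\widetilde\Pi,\Pi_T)\le\eta_T\,(n^*)^{-1/2}\big\}\to0$$
*along that subsequence. The exceptional null set may depend on the protocols.*

For example, take $a=0$, $B=0$, $K\to\infty$ and $K\log m\le m$. Then $n^*\asymp m$, so no rule for combining subsequence posteriors improves on the rate $o(m^{-1/2})$. Alternatively, take any $m\to\infty$, $K\to\infty$ and $B=o(T)$, and put $\eta_T=(n^*/T)^{1/4}$. Then $T^{1/2}\mathrm W_2$ diverges along the subsequence, however slowly $K$ grows.

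Our last result shows that the condition in Theorem 2(b) is nearly the weakest possible decay condition. It uses a single series for all large sample sizes.

**Theorem 4 (Failure near square summability).** *There is an $f\in\mathcal F$ with $\gamma_h=O(h^{-1/2}\log h)$ such that, for every $L<\infty$,*
$$\overline{\mathbb P}\big\{T^{1/2}\,\mathrm W_2(\widetilde\Pi,\Pi_T)\le L\big\}\to0\qquad(T\to\infty).$$
*The convergence is uniform over all $m,K,B$ with $\min(m,K,T/B)\ge(\log T)^{26}$ and all protocols with budget $B$.*

## 4 A seasonal example

The simplest hard case has $\gamma_0=2$, $\gamma_h=\{1-|h|/(2T)\}_+$ at nonzero multiples of $m$, and $\gamma_h=0$ otherwise. On the observation window,
$$X_t=\theta^{1/2}\big(\xi_t+2^{-1/2}V_t+2^{-1/2}V_t'\big),$$
with independent Gaussian components. Here $\xi$ is white noise and $V$ repeats $m$ independent standard normal values periodically. The component $V'$ has autocovariance $(1-|h|/T)_+$ at multiples of $m$ and zero elsewhere.

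Every node sees independent $\mathrm N(0,2\theta)$ observations, so no check within a subsequence can detect the dependence. Yet, by (8) in Appendix C, the root mean square difference between $\sum_kQ_k/T$ and $Q/T$ is at least $\sqrt{K-1}/4$ times the asymptotic posterior standard deviation $\theta_0\sqrt{2/T}$.

The reason that modest communication does not help is as follows. The sample variance of the $m$ values of $V$ fluctuates by order $m^{-1/2}$. A change of that size in $\theta$ can be offset by the opposite change in the energy of $V$, leaving the variance at every node unchanged. Separating the two requires estimating correlations between nodes, and each bit supplies only a bounded amount of information about them. Lemma 1 makes this precise with $\Lambda=2\operatorname{cov}(V_{1:T})$, which has rank $m$, and $M=4$.

For the results under pointwise decay, we replace the equally spaced frequencies of $V$ by irregular ones. This preserves the low rank while making every correlation at a nonzero lag small.

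## 5 Discussion

In the Gaussian scale model with a spectral floor, the mixing condition of Ou et al. (2021) can be weakened to square summability of the autocovariances. Slightly beyond that point, recovering the full posterior can require almost one bit per observation, up to logarithmic factors. In the range of Theorem 1(a) with $B\le m+T^{2a}$, their barycenter is already minimax optimal in order.

The lower bounds use spectra with many narrow peaks. They do not show that a particular family such as ARFIMA is hard. They show that a general guarantee for the slower decay rates considered here must use more about the process than a bound on its autocovariances.

Several questions remain. We have not removed the logarithm in Theorem 1(b), settled decay of exact order $h^{-1/2}$, or optimized the exponent 26. The rate may differ when broadcasts are free. Our upper bounds are also specific to the scale model.

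## References

Bansal, N. (2010). Constructive algorithms for discrepancy minimization. *Proc. FOCS*.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* 21.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *Proc. STOC*.

Dai, H., Pollock, M. and Roberts, G. O. (2023). Bayesian fusion: scalable unification of distributed statistical analyses. *J. R. Stat. Soc. B* 85.

Davis, R. A. and Yau, C. Y. (2011). Comments on pairwise likelihood in time series models. *Statist. Sinica* 21.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *Proc. STOC*. arXiv:1901.09100.

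Hannan, E. J. (1976). The asymptotic distribution of serial covariances. *Ann. Statist.* 4.

Issartel, Y., Ly, T. and Roueff, F. (2026). Interaction in private estimation for Gaussian time series: more pain, no gain. arXiv:2612.16890.

Li, C., Srivastava, S. and Dunson, D. B. (2017). Simple, scalable and accurate posterior interval estimation. *Biometrika* 104.

Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44.

Ou, R., Astfalck, L., Sen, D. and Dunson, D. (2021). Scalable Bayesian inference for time series via divide and conquer. arXiv:2106.11043, revised version.

Phillips, J. M., Verbin, E. and Zhang, Q. (2012). Lower bounds for number-in-hand multiparty communication complexity, made easy. *Proc. SODA*.

Quiroz, M., Bhaskaran, A., Wang, Z. and Goodwin, T. (2026). Stabilised weighted data subsampling for accelerated Bayesian inference in models with recursive likelihoods. arXiv:2605.13397.

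Rosenblatt, M. (1961). Independence and dependence. *Proc. Fourth Berkeley Symp.* 2.

Srivastava, S., Li, C. and Dunson, D. B. (2018). Scalable Bayes via barycenter in Wasserstein space. *J. Mach. Learn. Res.* 19.

Wang, C. and Srivastava, S. (2023). Divide-and-conquer Bayesian inference in hidden Markov models. *Electron. J. Stat.* 17.

Woodruff, D. P. and Zhang, Q. (2012). Tight bounds for distributed functional monitoring. *Proc. STOC*.

Zhang, Y., Duchi, J. C., Jordan, M. I. and Wainwright, M. J. (2013). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *Proc. NIPS*.

## Appendix A. Information bounds

We write $\mathcal I$ for mutual information and $\mathsf h$ for differential entropy, both in nats.

### A.1 Two parties

**Lemma 2.** *Let $u$ and $v$ be independent standard Gaussian vectors that are also conditionally independent given a $\sigma$-field $\mathcal G$. For every matrix $D$ of compatible size,*
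$$\mathbb E\big[\{\mathbb E(u^\top Dv\mid\mathcal G,v)\}^2\big]\le2\|D\|^2\,\mathcal I(u,v;\mathcal G).$$

*Proof.* Assume that the information is finite and $\|D\|=1$. Pad the vectors with independent coordinates, and $D$ with zeros, so that both vectors have dimension $d$. Then $D$ is a convex combination of orthogonal matrices. The left side is convex in $D$, so after rotating $v$ it suffices to treat $D=I$.

Let $\bar u=\mathbb E(u\mid\mathcal G)$, and let $C_u,C_v$ be the conditional covariance matrices given $\mathcal G$. The left side equals $\mathbb E(\bar u^\top v)^2$. Conditional independence gives
$$d=\mathbb E(u^\top v)^2=\mathbb E(\bar u^\top v)^2+\mathbb E(v^\top C_uv)\ge\mathbb E(\bar u^\top v)^2+\mathbb E\operatorname{tr}(C_uC_v).$$
Applying $x\ge1+\log x$ to the eigenvalues of $C_uC_v$ gives
$$\operatorname{tr}(C_uC_v)\ge d+\log\det C_u+\log\det C_v .$$
Finally, the Gaussian law maximizes entropy for a given covariance, so
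$$\mathcal I(u,v;\mathcal G)\ge-\tfrac12\,\mathbb E(\log\det C_u+\log\det C_v).$$
The three displays prove the claim. ∎

### A.2 Proof of Lemma 1

Fix $\theta\in[1,2]$. After rescaling the data, we may take $\theta=1$. We use the following fact twice: if $y_1,y_2,y$ are jointly Gaussian, then
$$\mathbb E(y_1^\top y_2\mid y)-\mathbb E(y_1\mid y)^\top\mathbb E(y_2\mid y)\quad\text{is constant.} \tag{2}$$

**Step 1: splitting the score.** Put $\Gamma=(\Sigma-I)^{1/2}$ and write $X=\xi+\Gamma Z$, where $\xi$ and $Z$ are independent standard Gaussian vectors. By hypothesis, $\Lambda=\Gamma A\Gamma$ for some $0\preceq A\preceq MI$. Let $\xi_k$ and $\Gamma_k$ be the rows of $\xi$ and $\Gamma$ belonging to node $k$, and set $D_k=\Gamma_k(I-A)$. Then
$$\|\Gamma_k\|^2\le M,\qquad\|D_k\|^2\le M^3,\qquad D_k\Gamma_k^\top=(\Sigma_m-I)-\Sigma_m=-I. \tag{3}$$
Define the centered variables
$$S_0=X^\top\Sigma^{-1}\Lambda\Sigma^{-1}X-\operatorname{tr}(\Sigma^{-1}\Lambda),\qquad S_k=|\xi_k|^2-m+\xi_k^\top D_kZ\quad(1\le k\le K).$$
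With $\zeta=\xi+\Gamma(I-A)Z$, we have $\sum_{k\ge1}S_k=\xi^\top\zeta-T$. Also $\mathbb E(\xi\mid X)=\Sigma^{-1}X$ and $\mathbb E(\zeta\mid X)=(\Sigma-\Lambda)\Sigma^{-1}X$. By (2) and centering,
$$Q-T=S_0+\mathbb E\Big(\sum_{k\ge1}S_k\,\Big|\,X\Big).$$
Put $s_k=\mathbb E(S_k\mid\mathcal T,Z)$. The transcript is a function of $X$ and independent randomness, and $\mathbb ES_0^2=2\operatorname{tr}\{(\Sigma^{-1}\Lambda)^2\}$. Jensen's inequality therefore gives
$$\mathbb E\big[\{\mathbb E(Q-T\mid\mathcal T)\}^2\big]\le4\operatorname{tr}\{(\Sigma^{-1}\Lambda)^2\}+2\,\mathbb E\Big(\sum_{k\ge1}s_k\Big)^2. \tag{4}$$

**Step 2: the $s_k$ are orthogonal.** Given $Z$ and the shared randomness, the $\xi_k$ are independent. They remain so given $Q_1,\dots,Q_K$, because $Q_k$ is then a function of $\xi_k$ alone.

Under this conditioning, a feasible list of exchanges occurs exactly when every node gives the replies listed for it. This is an intersection of $K$ events, of which the $k$th depends only on $\xi_k$. Hence the $\xi_k$ are independent given $(\mathcal T,Z)$. For $k\ne l$,
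$$\mathbb E(s_ks_l)=\mathbb E(S_kS_l)=\mathbb E\{\mathbb E(S_k\mid Z)\,\mathbb E(S_l\mid Z)\}=0 .$$

**Step 3: one node against the rest.** Fix $k$. The precision matrix of $(X_{[k]},Z)$ has quadratic form
$$|x-\Gamma_kz|^2+|z|^2\le3M(|x|^2+|z|^2).$$
Its covariance therefore dominates $\tau I$, where $\tau=1/(3M)$. On an enlarged probability space we can write
$$(X_{[k]},Z)=Y+\tau^{1/2}(u,v).$$
Here $Y,u,v$ are independent centered Gaussian vectors, and $u,v$ are standard. They are jointly independent of the shared randomness and $(\xi_l)_{l\ne k}$.

Gaussian regression gives $\mathbb E\{(u,v)\mid X_{[k]},Z\}=\tau^{1/2}(\xi_k,\,Z-\Gamma_k^\top\xi_k)$. By (2), the last identity in (3), and centering,
$$S_k=\tau^{-1}\mathbb E(u^\top D_kv\mid X_{[k]},Z),\qquad\text{so}\qquad s_k=\tau^{-1}\mathbb E(u^\top D_kv\mid\mathcal T,Z).$$

Let $\mathcal H$ be generated by $Y$, $(\xi_l)_{l\ne k}$ and the shared randomness. Let $b_k$ be the bit string on link $k$, and put $\mathcal G=\sigma(\mathcal H,Q_k,b_k)$. Given $\mathcal H$, the data of node $k$ are a function of $u$, and all other data are a function of $v$.

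Given also $Q_k$, the event $b_k=b$ is the intersection of two events. The first says that node $k$ gives the replies in $b$ to the queries in $b$, and depends only on $u$. The second says that the rest of the network, supplied with those replies, makes exactly those queries, and depends only on $v$. Thus $u$ and $v$ are independent given $\mathcal G$. Moreover, $(\mathcal T,Z)$ is determined by $(\mathcal G,v)$.

Choose orthonormal coordinates in $\mathbb R^m$ that diagonalize $\Sigma_m$, and write $u=(u_1,u')$. The part of $u^\top D_kv$ involving $u_1$ has second moment at most $\|D_k\|^2$. Applying Lemma 2 to the other part gives
$$\mathbb Es_k^2\le18M^5\{1+2\,\mathcal I(u',v;\mathcal G)\}. \tag{5}$$

**Step 4: the information on one link.** Setting $u_1$ aside makes the information in the real number $Q_k$ finite. In the chosen coordinates,
$$Q_k=\sum_{i=1}^m(Y_i+\tau^{1/2}u_i)^2/\lambda_i,\qquad1\le\lambda_i\le M.$$
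Since $\operatorname{var}Q_k=2m$, we have $\mathsf h(Q_k\mid\mathcal H)\le\frac12\log(4\pi em)$. For every real $w$,
$$\mathsf h\{(w+u_1)^2\}\ge\mathsf h(u_1)+\mathbb E\log|w+u_1|\ge\mathsf h(u_1)+\mathbb E\log|u_1|>0 .$$
The first inequality is a change of variables, using that removing a sign loses at most $\log2$ of entropy. The second holds because $|w+u_1|$ is stochastically larger than $|u_1|$. The last two summands are approximately $1.42$ and $-0.64$.

It follows that $\mathsf h(Q_k\mid\mathcal H,u',v)\ge\log(\tau/M)$. A string of length $|b_k|$ has a prefix-free encoding of length $2|b_k|+1$. By the chain rule,
$$\mathcal I(u',v;\mathcal G)\le\tfrac12\log(4\pi em)+\log(3M^2)+(2\,\mathbb E|b_k|+1)\log2 .$$
Insert this in (5) and sum over $k$, using $\sum_k\mathbb E|b_k|\le B$. Step 2 and (4) complete the proof. ∎

### A.3 From information to posterior error

The next lemma uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

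**Lemma 3.** *If $J\le J_0$ with $J_0\ge1$, then for every $\delta>0$,*
$$\overline{\mathbb P}\{\mathrm W_2(\widetilde\Pi,\Pi_T)\le\delta\}\le3\delta J_0^{1/2}+C(J_0/T)^{1/3}.$$

*Proof.* Let $\tilde\theta$ be the mean of $\widetilde\Pi$. For $s>0$, put $\psi(x)=\max\{-s,\min(x,s)\}$. Let $p_\theta$ be the density of $X$. Differentiate $\psi(\theta-\tilde\theta)p_\theta$ in $\theta$, and integrate over $\theta$, the data and the shared randomness. This gives
$$\int_1^2\Big[\mathbb P_\theta(|\tilde\theta-\theta|\le s)+\frac1{2\theta}\mathbb E_\theta\{\psi(\theta-\tilde\theta)(Q/\theta-T)\}\Big]d\theta\le2s .$$
Since $\tilde\theta$ is a function of $\mathcal T$, the expectation is at most $sJ_0^{1/2}$ in absolute value. Hence $\overline{\mathbb P}(|\tilde\theta-\theta_0|\le s)\le3sJ_0^{1/2}$.

The mean $\mu_T=(Q+2\beta_0)/(T+2\alpha_0-2)$ of $\Pi_T$ satisfies $\mathbb E_{\theta_0}(\mu_T-\theta_0)^2\le C/T$. Also $|\tilde\theta-\mu_T|\le\mathrm W_2(\widetilde\Pi,\Pi_T)$. For any $t>0$, the probability in the lemma is therefore at most $3(\delta+t)J_0^{1/2}+C/(Tt^2)$. Take $t=J_0^{-1/6}T^{-1/3}$. ∎

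## Appendix B. Constructions and lower bounds

For a symmetric finite measure $\mu$ on the circle, put $\hat\mu(h)=\int e^{ih\omega}\mu(d\omega)$ and $\Sigma_n[\mu]=(\hat\mu(s-t))_{s,t\le n}$. A function $g$ is identified with the measure $g(\omega)\,d\omega/(2\pi)$.

### B.1 Sparse spectra that look white

Call a symmetric probability measure $\nu$ *$r$-white* if it is supported on at most $6r$ points and $\hat\nu(h)=0$ for $0<|h|<r$. The uniform measure on the $r$th roots of unity is an example. The next lemma also makes the later coefficients small. Its proof uses the constrained random walk of discrepancy theory (Bansal, 2010; Lovett and Meka, 2015).

**Lemma 4.** *For integers $1\le r\le N$ with $N\ge2$, there is an $r$-white measure $\nu$ such that $|\hat\nu(h)|\le6(r^{-1}\log N)^{1/2}$ for $0<|h|<2N$.*

*Proof.* Put $\omega_j=\pi j/N$ for $1\le j\le2N$, and $c_h=(\cos h\omega_j)_j$. Start from the weights $w_j=r/(2N)$. Then $c_0^\top w=r$, and $c_h^\top w=0$ for $0<h<2N$.

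Call a coordinate free if it lies in $(0,1)$, and let $F_t$ be the number of free coordinates at time $t$. While $F_t>2r$, let $w$ perform standard Brownian motion in the directions that are supported on the free coordinates and orthogonal to $c_0,\dots,c_{r-1}$. This space has dimension $d_t\ge F_t-r\ge F_t/2$. It is updated whenever a coordinate reaches $0$ or $1$. The process stops after at most $2N$ stages, each almost surely finite.

Let $U=\int F_t\,dt$, integrated up to the stopping time. The process $|w|^2-\int d_t\,dt$ is a martingale, and $|w|^2\le\sum_jw_j=r$. Hence $\mathbb EU\le2r$, and $U\le4r$ with probability at least $1/2$.

For $0<h<2N$, the martingale $c_h^\top w$ starts at zero and has quadratic variation at most $U$. By the exponential martingale inequality, its final value satisfies
$$\mathbb P(|c_h^\top w|>x,\ U\le4r)\le2e^{-x^2/(8r)} .$$
With $x^2=8r\log(8N)\le36r\log N$, these probabilities sum to less than $1/2$. So some outcome has $|c_h^\top w|\le x$ for all these $h$.

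That outcome has at most $2r$ free weights and at most $r$ weights equal to one. Take $\nu=(2r)^{-1}\sum_jw_j(\delta_{\omega_j}+\delta_{-\omega_j})$. ∎

Given an $r$-white measure $\nu$ and $N\ge r$, define its *$(r,N)$-comb* to be the trigonometric polynomial $g$ with
$$\hat g(h)=\hat\nu(h)\{1-|h|/(2N)\}_+ .$$
It satisfies
$$\Sigma_m[g]=I\ \ (m\le r),\qquad0\le g\le3N/r,\qquad\Sigma_T[g]\succeq\tfrac12\Sigma_T[\nu]\ \ (T\le N). \tag{6}$$
The first property is immediate. For the second, $g(\omega)$ is a Rayleigh quotient of $\Sigma_{2N}[\nu]$. This positive semidefinite matrix can be partitioned with $\lceil2N/r\rceil$ identity blocks on its diagonal, so its norm is at most $\lceil2N/r\rceil$. For the third, write $1-|h|/(2N)=\frac12+\frac12(1-|h|/N)$ for $|h|\le N$. The triangular kernel is positive semidefinite, so the Schur product theorem applies.

### B.2 Sums of combs

**Lemma 5.** *Let $f=1+\sum_{i\ge1}\epsilon_ig_i$ be a finite or infinite sum. Here $\epsilon_i>0$, $\sum_i\epsilon_i\le1$, $g_i$ is an $(r_i,N_i)$-comb, and $0=N_0<N_1<N_2<\cdots$. Suppose that $0\le l<j$, $T\le N_j$, and $r_i\ge m+2N_l$ for all $i\ge j$. Put*
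$$P_s=2+3\sum_{i\le s}\epsilon_iN_i/r_i,\qquad M=\max(2P_l/\epsilon_j,\,P_{j-1}).$$
*Then $f\in\mathcal F$, and every protocol with budget $B$ satisfies*
$$J\le C\Big\{T\sum_{l<i<j}\epsilon_i+\frac{P_l^2\,r_j}{\epsilon_j^2}+M^6(B+K\log m)\Big\}. \tag{7}$$

*Proof.* Membership of $\mathcal F$ follows from $g_i\ge0$ and $\hat g_i(0)=1$. Let $\nu_j$ be the measure underlying $g_j$. Define
$$p=1+\sum_{i\le l}\epsilon_ig_i+\sum_{i\ge j}\epsilon_i,\qquad\Lambda_1=\sum_{l<i<j}\epsilon_i\Sigma_T[g_i],\qquad\Lambda_2=\Sigma_T[p\,\nu_j].$$
We apply Lemma 1 to $\Lambda=\Lambda_1+\Lambda_2$.

The polynomial $p$ has degree at most $2N_l$, and $\nu_j$ is $r_j$-white. Thus $p\,\nu_j$ and $p$ have the same Fourier coefficients at lags $|h|<m$. Also $\Sigma_m[g_i]=I$ for $i\ge j$. Hence the diagonal blocks of $\Lambda$ equal $\Sigma_m$.

By (6), we have $\Sigma_m\preceq P_{j-1}I$ and $0\le p\le P_l$, and so $0\preceq\Lambda_2\preceq2P_l\,\Sigma_T[g_j]$. Since $\Sigma-I\succeq\Lambda_1+\epsilon_j\Sigma_T[g_j]$, it follows that $\Lambda\preceq M(\Sigma-I)$.

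The eigenvalues of $\Sigma^{-1}\Lambda_1$ lie in $[0,1]$, so
$$\operatorname{tr}\{(\Sigma^{-1}\Lambda_1)^2\}\le\operatorname{tr}(\Sigma^{-1}\Lambda_1)\le\operatorname{tr}\Lambda_1=T\sum_{l<i<j}\epsilon_i.$$
The matrix $\Sigma^{-1}\Lambda_2$ has rank at most $6r_j$ and eigenvalues in $[0,2P_l/\epsilon_j]$. The triangle inequality for $\|\Sigma^{-1/2}\Lambda\Sigma^{-1/2}\|_F$ and Lemma 1 now give (7). ∎

### B.3 Lower bounds in Theorem 1

Take $f=1+g$ for a single $(r,T)$-comb with $m\le r\le T$. Lemma 5, with $l=0$ and $j=1$, gives $J\le C(r+B+K\log m)$.

For (a), let $r=\max(m,\lceil2T^{2a}\rceil)$ and use the uniform measure on the $r$th roots of unity. For every $s\ge1$,
$$\sum_{h=1}^s\gamma_h^2\le\frac{\min(s,2T)}r\le\frac{s^{1-2a}(2T)^{2a}}r\le s^{1-2a}\le\sum_{h=1}^sh^{-2a}.$$
Thus $f\in\mathcal F_a$ and $J\le Cn$.

For (b), let $r=\lceil72n^*\rceil$ and use Lemma 4 with $N=T$. For $0<h<2T$,
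$$|\gamma_h|\le6(r^{-1}\log T)^{1/2}\le(2T)^{-a}\le h^{-a},$$
and $\gamma_h=0$ for $h\ge2T$. Thus $f\in\mathcal F_a^*$ and $J\le Cn^*$.

In both cases $r\le T$ when $c_0$ is small. For small $c$ and $c_0$, Lemma 3 shows that the error exceeds $cn^{-1/2}$, respectively $c(n^*)^{-1/2}$, with $\overline{\mathbb P}$-probability at least $1/2$. The lower bounds on the expected error follow. ∎

### B.4 Proof of Theorem 3

Put $\epsilon_j=2^{-j}$ and choose the combs inductively. The first $j-1$ combs determine $M_j=2^{j+1}P_{j-1}$. We have $n^*\to\infty$, $n^*/T\to0$ and $\eta_T\to0$. So we can select a member of the given sequence for which
$$n^*\ge N_{j-1},\qquad\lceil72n^*\rceil\le T,\qquad M_j^6(\eta_T^2+n^*/T)\le8^{-j}.$$
Set $N_j=T$ and $r_j=\lceil72n^*\rceil$, and obtain $g_j$ from Lemma 4. Both $r_j$ and $N_j$ increase, and $r_j\ge m+2N_{j-1}$. As in Section B.3, $|\hat g_j(h)|\le h^{-a}$ for all $h\ge1$. Hence $f=1+\sum_j\epsilon_jg_j$ belongs to $\mathcal F_a^*$.

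At the $j$th selected triple, Lemma 5 with $l=j-1$ gives $J\le CM_j^6n^*$. By Lemma 3,
$$\overline{\mathbb P}\{\mathrm W_2(\widetilde\Pi,\Pi_T)\le\eta_T(n^*)^{-1/2}\}\le C2^{-j}.$$
These bounds are summable. By Tonelli's theorem, the corresponding $\mathbb P_{\theta_0}$-probabilities are summable for almost every $\theta_0$, and so tend to zero. ∎

### B.5 Proof of Theorem 4

Take $\epsilon_i=1/(2i^2)$, $N_i=2^i$ and $r_i=\lceil2^i/i^5\rceil$, with combs from Lemma 4. For $h\ge2$,
$$|\gamma_h|\le\sum_{i:\,2^{i+1}>h}6\epsilon_i(i/r_i)^{1/2}\le3\sum_{i:\,2^{i+1}>h}i\,2^{-i/2}\le Ch^{-1/2}\log h .$$

Given $T$, put $j=\lceil\log_2T\rceil$ and $l=\lfloor j^{1/9}\rfloor$. For large $T$, the hypothesis of the theorem gives $m+B+K\log m\le T/j^{25}$. In particular, $r_i\ge m+2N_l$ for all $i\ge j$. Moreover, $P_s\le Cs^4$ for $s\ge1$, so $M\le Cj^4$. Then (7) yields
$$J\le C\Big(\frac Tl+\frac{l^8\,T}{j}+\frac Tj\Big)\le CTj^{-1/9}.$$
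Lemma 3 with $\delta=LT^{-1/2}$ bounds the probability in the theorem by $C(Lj^{-1/18}+j^{-1/27})$, which tends to zero. ∎

## Appendix C. Upper bounds

### C.1 The barycenter and Theorem 2(a), (b)

Let $\Sigma_{\mathrm b}=\operatorname{diag}(\Sigma_m,\dots,\Sigma_m)$. Write $\Sigma^{kl}$ for the blocks of $\Sigma$, and put $R_{kl}=\Sigma_m^{-1/2}\Sigma^{kl}\Sigma_m^{-1/2}$. The variable
$$\Delta=\sum_kQ_k-Q=X^\top(\Sigma_{\mathrm b}^{-1}-\Sigma^{-1})X$$
has mean zero, and
$$\mathbb E_\theta\Delta^2=2\theta^2\operatorname{tr}\{(\Sigma_{\mathrm b}^{-1}\Sigma-I)^2\}=2\theta^2\sum_{k\ne l}\|R_{kl}\|_F^2. \tag{8}$$

The singular values of $R_{kl}$ are canonical correlations, so $\|R_{kl}\|_F^2\le m$. Since $\Sigma_m\succeq I$, we also have $\|R_{kl}\|_F\le\|\Sigma^{kl}\|_F$. At most $\min(T,Kh)$ pairs $(t,t+h)$ lie in different subsequences. By (1) and (8),
$$\mathbb E_{\theta_0}\mathrm W_2^2(\overline\Pi,\Pi_T)\le\min\Big\{\frac8m,\ \frac{16}T\sum_{h=1}^{T-1}\min(1,h/m)\,\gamma_h^2\Big\}. \tag{9}$$
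Dominated convergence gives Theorem 2(b).

For part (a), let $\sigma_t^2$ be the one-step prediction variance from the preceding $t$ observations when $\theta=1$. It decreases to a limit $\sigma_\infty^2\ge1$. For $k<l$, the determinant of $\operatorname{cov}(X_{[l]}\mid X_{[k]})$ is a product of $m$ conditional variances given earlier observations. Each is at least $\sigma_\infty^2$. Therefore
$$\|R_{kl}\|_F^2\le-\log\det(I-R_{kl}^\top R_{kl})=\log\frac{\det\Sigma_m}{\det\operatorname{cov}(X_{[l]}\mid X_{[k]})}\le\sum_{t=0}^{m-1}\log\frac{\sigma_t^2}{\sigma_\infty^2}=o(m),$$
uniformly in $k$ and $l$. Equations (1) and (8) give Theorem 2(a). ∎

### C.2 Estimating a quadratic form from rounded data

**Lemma 6.** *Let $f\in\mathcal F$ and $0<\rho\le1$. Let $H$ be a symmetric matrix supported on the first $N$ coordinates. With budget $C\rho N$ and no feedback, the coordinator can estimate $X^\top HX$ with mean squared error at most $C\rho^{-2}\operatorname{tr}(H\Sigma H)$, uniformly in $\theta_0\in[1,2]$.*

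*Proof.* Use the shared randomness to select each $t\le N$ independently with probability $\rho$. For a selected $t$, its node rounds $X_t$ and $X_t^2$ randomly to neighboring integers, without bias, and sends both in signed unary code. This costs a bounded expected number of bits. The coordinator's bits serve only as requests.

Divide the received values by $\rho$, and use zero for unselected indices. The results have the form $X_t+e_t$ and $X_t^2+e_t'$. Given $X$, the pairs $(e_t,e_t')$ are independent and centered, with variances at most $(X_t^2+1)/\rho$ and $(X_t^4+1)/\rho$.

Let $H_0$ be the off-diagonal part of $H$. The estimate $(X+e)^\top H_0(X+e)+\sum_tH_{tt}(X_t^2+e_t')$ has error
$$2e^\top H_0X+e^\top H_0e+\sum_tH_{tt}e_t' .$$
By Gaussian fourth-moment bounds, these three terms have second moments at most $C\rho^{-1}\mathbb E|H_0X|^2$, $C\rho^{-2}\|H\|_F^2$ and $C\rho^{-1}\|H\|_F^2$. Finally, $\mathbb E|H_0X|^2\le C\{\operatorname{tr}(H\Sigma H)+\|H\|_F^2\}$, and $\|H\|_F^2\le\operatorname{tr}(H\Sigma H)$ because $\Sigma\succeq I$. ∎

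Given an estimate $\widetilde Q$ of $Q$, the coordinator outputs $G\{\max(\widetilde Q,0)\}$. By (1), its error is at most $|\widetilde Q-Q|/T$.

### C.3 Upper bound in Theorem 1

For $f\in\mathcal F_a$, (9) bounds the mean squared error of DC-BATS by $C/(m+T^{2a})$. This proves the claim whenever $B$ is at most a fixed multiple of $m+T^{2a}$.

Otherwise $n\asymp B$. Apply Lemma 6 with $\rho=1$, $N=\lfloor cB\rfloor$, and $H$ equal to $\Sigma_N^{-1}$ padded with zeros. Here $\operatorname{tr}(H\Sigma H)=\operatorname{tr}\Sigma_N^{-1}\le N$, and $X^\top HX\sim\theta_0\chi_N^2$. Multiply the estimate by $T/N$ to obtain $\widetilde Q$. Then $\mathbb E_{\theta_0}(\widetilde Q-Q)^2/T^2\le C/N\le C/n$. ∎

### C.4 Proof of Theorem 2(c)

The coordinator knows $\sum_kQ_k$, so it only needs to estimate $\Delta$. Take $H=\Sigma_{\mathrm b}^{-1}-\Sigma^{-1}$ and put $t_N=\operatorname{tr}\Sigma_N^{-1}\le N$. Since $\Sigma$ and $\Sigma_{\mathrm b}$ have the same diagonal blocks,
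$$\operatorname{tr}(H\Sigma H)=t_T-Kt_m .$$
For a positive definite matrix, each diagonal block of the inverse dominates the inverse of the corresponding block. Hence $t_N$ is superadditive, and Fekete's lemma gives $t_N/N\to t_*=\sup_Nt_N/N$.

Thus $\operatorname{tr}(H\Sigma H)\le T\delta_m$, where $\delta_m=t_*-t_m/m+1/m\to0$. Apply Lemma 6 with $N=T$ and $\rho=\min(1,\delta_m^{1/3})$. Both the budget and the mean squared error in $Q$ are $O(T\delta_m^{1/3})=o(T)$. The result follows from (1). ∎
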